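\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\de}{\partial}
\newcommand{\eps}{\varepsilon}

\title{Convergence Analysis of Real-time Recurrent Learning (RTRL) on Ergodic Data: Necessary and Sufficient Conditions}
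\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) trains a recurrent neural network online along a single data sequence. Lam, Sirignano and Spiliopoulos proved that the expected norm of the gradient of the loss tends to zero under RTRL. They assumed a sigmoid network with small weights, data driven by a contractive Markov chain, and square-summable learning rates. We determine exactly the bounded data and vanishing learning rates for which this conclusion holds for all smooth contractive networks with bounded weights. The criterion is a pathwise averaging property of the data alone. When it holds, the loss converges and its gradient tends to zero almost surely, from every initialization, with no projection and no bound on the iterates. When it fails, there is a network for which even convergence in mean fails. For monotone learning rates $\alpha_t$, it follows that RTRL converges on all stationary ergodic data if and only if $t\alpha_t$ is bounded. If the dependence in the data decays like $n^{-a}$, the exact condition is $\sum_t\alpha_t^{1+a}<\infty$. For the data of Lam, Sirignano and Spiliopoulos it is $\alpha_t\log t\to0$. For their architecture we allow every weight bound below $4$, and we show that the conclusion fails at $4$.
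\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) summarizes the past of a time series in a hidden state, so the gradient of its loss depends on the whole history of the data. Truncated backpropagation through time discards all but a recent part of this history. Real-time recurrent learning (RTRL) \cite{WZ} keeps it, by carrying the derivative of the hidden state forward in time. RTRL is therefore of most interest for long sequences with persistent dependence, for which fast mixing is a doubtful hypothesis. This paper asks what the data must satisfy for RTRL to converge.

We first write down the algorithm. Let $U_t=(X_t,Y_t)$ be the input and output at time $t$. The parameters $\theta\in\R^p$ determine bounded weights
\[
w=\Phi(\theta)=\big(\phi_1(\theta^1),\dots,\phi_p(\theta^p)\big).
\]
For fixed $\theta$, the hidden state follows $S_{t+1}=g(S_t,U_t;w)$ and incurs the loss $\ell(S_t,U_t;w)$. The objective $L(\theta)$ is the mean of this loss in the stationary regime. RTRL updates the state, its forward derivative $\hat S_t\in\R^{N\times p}$ and the parameters together:
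\begin{equation}\label{E:RTRL}
\begin{aligned}
S_{t+1}&=g(S_t,U_t;w_t),\qquad w_t=\Phi(\theta_t),\\
\hat S_{t+1}&=\de_sg(S_t,U_t;w_t)\,\hat S_t+\de_wg(S_t,U_t;w_t)\,\Phi'(\theta_t),\\
G_t^\top&=\de_s\ell(S_t,U_t;w_t)\,\hat S_t+\de_w\ell(S_t,U_t;w_t)\,\Phi'(\theta_t),\\
\theta_{t+1}&=\theta_t-\alpha_tG_t .
\end{aligned}
\end{equation}
Here $\Phi'$ is the diagonal Jacobian of $\Phi$.

The closest earlier result is due to Lam, Sirignano and Spiliopoulos \cite[Theorem 6.1]{LSS}, whose use of bounded weight maps we follow. They prove that $\E|\nabla L(\theta_t)|\to0$ for a sigmoid network whose weights are bounded by $C_\phi<1$ and satisfy further smallness conditions. Their data are generated by a Markov chain that contracts in Wasserstein distance, and their learning rates satisfy $\sum_t\alpha_t^2<\infty$.

We replace these sufficient conditions on the data and the learning rates by an exact one. Theorem \ref{T:main} shows that three statements are equivalent: almost sure averaging of the data on the time scale of the learning rates, almost sure convergence of RTRL for all contractive networks, and convergence in mean for all such networks. Theorem \ref{T:rates} then identifies the permissible learning rates for three classes of data. In particular, ergodicity alone suffices when $\alpha_t=O(1/t)$. For every other monotone schedule, including $\alpha_t=t^{-b}$ with $1/2<b<1$, the conclusion of \cite{LSS} fails for some ergodic data and some contractive network.

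There are two other convergence analyses of RTRL to compare with. Kuan, Hornik and White \cite{KHW} treat a projected algorithm under quantitative weak dependence. Mass\'e and Ollivier \cite{MO} work with individual data sequences, as we do. They prove local convergence near a nondegenerate minimizer, assuming a polynomial rate for time averages. For stochastic gradient descent with dependent data, the recent last-iterate results of An, Liao and Ma \cite{ALM} are also local, and they assume $\phi$-mixing and gradient domination.

Our averaging property is the noise condition of Kushner and Clark \cite{KC}, imposed on functions of the data. Combining that condition with Sard's theorem is a known route to convergence; see Bena\"im \cite{Benaim} and Tadi\'c and Doucet \cite{TD}. That route needs bounded iterates and a null set of critical values, and neither is available here. The parameters can escape to infinity as the weights saturate, and $\nabla L$ is only Lipschitz. We overcome this by showing that each coordinate of $\theta_t$ either converges or is eventually confined to one interval of monotonicity of its weight map.

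On the side of necessity, Wang, Chong and Kulkarni \cite{WCK} showed that the Kushner--Clark condition is needed for \emph{pathwise} convergence. This does not settle convergence in mean, because rare excursions at random times do not affect the limit of an expectation. We construct a loss that stores a rare fluctuation of the data and releases it at a deterministic time. To our knowledge the confinement lemma, this construction and the resulting equivalence are new.

Section \ref{S:model} contains the assumptions and the main theorems. The limit loss is constructed in Section \ref{S:fixed}, and the averaging property is verified in Section \ref{S:avg}. Sections \ref{S:apriori} and \ref{S:conv} prove convergence, and Section \ref{S:nec} proves the converse. The examples of Section \ref{S:ex} show that the conditions on the learning rates and on the weights are sharp. Appendix \ref{A:clock} contains an auxiliary construction.

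\section{RNN Model, Assumptions and Main Results}\label{S:model}

We write $|\cdot|$ for the Euclidean norm. Constants $C$ do not depend on time and may change from line to line. The following assumption is in force throughout.

\begin{assumption}\label{A:lr}
The learning rates are deterministic and positive, $\alpha_t\to0$, and $\tau_t:=\sum_{s<t}\alpha_s\to\infty$.
\end{assumption}

We also write $\tau(t)$ for $\tau_t$, and we call $\tau_n-\tau_t$ the \emph{duration} of the interval $[t,n)$.

\subsection{Data generation}

The data $(U_t)_{t\ge0}$ form a random sequence in a cube $\cU=[-C_U,C_U]^{d+1}$, where $C_U\ge1$. Let $\mu$ be a shift-invariant probability measure on $\cU^{\mathbb Z}$. It describes the stationary regime in which the loss is evaluated. For a continuous function $h$ on $\cU^{m+1}$, put
\[
\mu(h)=\int h(u_{-m},\dots,u_0)\,\mu(du),\qquad \xi^h_t=h(U_{t-m},\dots,U_t)-\mu(h)\quad(t\ge m).
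\]

\begin{definition}\label{D:generic}
A sequence $(e_t)$ is \emph{negligible} if
\[
\lim_{t\to\infty}\ \max_{n\ge t:\ \tau_n-\tau_t\le1}\Big|\sum_{s=t}^{n-1}\alpha_se_s\Big|=0 .
\]
A realization of the data is \emph{generic} if $(\xi^h_t)$ is negligible for every $m$ and every continuous $h$ on $\cU^{m+1}$.
\end{definition}

The duration $1$ can be replaced by any positive constant. By the Weierstrass approximation theorem, it is enough to check genericity on the countably many monomials $h$.

Let $\cF_t=\sigma(U_0,\dots,U_t)$. For $r\in\{1,\infty\}$ define the dependence coefficients
\[
\gamma^h_r(n)=\sup_{t\ge\max(m,n)}\big\|\E[\xi^h_t\mid\cF_{t-n}]\big\|_{L^r}.
\]
We consider three classes of data, each sequence being taken together with its measure $\mu$.
\begin{itemize}
\item $\cD_{\rm erg}$: the data are stationary and ergodic with law $\mu$.
\item $\cD_a$, for $a>0$: $\gamma^h_1(n)=O(n^{-a})$ for every polynomial $h$.
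\item $\cD_{\rm unif}$: $\gamma^h_\infty(n)\to0$ for every polynomial $h$, at an arbitrary speed.
\end{itemize}

\begin{example}\label{Ex:LSSdata}
In \cite{LSS}, $(X_t,Z_t)$ is a bounded Markov chain whose kernel $\wp$ contracts the $2$-Wasserstein distance by a factor $L_\wp<1$. The output is $Y_t=f(X_t,Z_t,\eta_t)$, with $f$ bounded and Lipschitz and $(\eta_t)$ an independent i.i.d.\ sequence. Let $\mu$ be the law of the stationary version of these data. We check that they belong to $\cD_{\rm unif}$.

The contraction gives $\mathrm{Lip}(\wp H)\le L_\wp\mathrm{Lip}(H)$. Extend a polynomial $h$ from $\cU^{m+1}$ to a bounded Lipschitz function. Integrate out the noises, and then the chain one step at a time. For $n>m$, this shows that the conditional mean of $h(U_{t-m},\dots,U_t)$ given the history of $(X,Z,\eta)$ up to time $t-n$ is $\wp^{n-m}H(X_{t-n},Z_{t-n})$, for a fixed Lipschitz function $H$. The stationary mean of $\wp^{n-m}H$ is $\mu(h)$. Since the chain is bounded, $\gamma_\infty^h(n)\le CL_\wp^{n-m}$.
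\end{example}

\subsection{Recurrent Neural Network}

\begin{definition}\label{D:net}
A network $(g,\ell,\Phi)$, with any dimensions $N$ and $p$, is \emph{admissible} if the following hold.
\begin{enumerate}
\item Each $\phi_i:\R\to\R$ is bounded and has a bounded Lipschitz derivative.
\item The maps $g$ and $\ell$ are defined on $\R^N\times\cU\times\R^p$. They have partial derivatives of all orders in $(s,w)$, and they and these derivatives are continuous in $(s,u,w)$.
\item There are a compact convex set $\cS\subset\R^N$, a bounded open box $\cW$ containing the closure of $\Phi(\R^p)$, a norm $\|\cdot\|$ on $\R^N$ and $\rho\in(0,1)$ such that
\[
g(s,u;w)\in\cS,\qquad\|\de_sg(s,u;w)\|\le\rho\qquad\text{on }\cS\times\cU\times\cW .
\]
\end{enumerate}
An \emph{initialization} is any $(\theta_0,S_0,\hat S_0)\in\R^p\times\cS\times\R^{N\times p}$.
\end{definition}

\begin{example}\label{Ex:Elman}
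The network of \cite{LSS} has parameters $\theta=(A,W,B,c)$, the logistic activation $\sigma$, and
\begin{equation}\label{E:Elman}
\begin{aligned}
S^i_{t+1}&=\sigma\Big(\frac1d\sum_{j=1}^d\phi(A^{ij})X^j_t+\frac1N\sum_{j=1}^N\phi(W^{ij})S^j_t\Big),\\
\ell&=\frac12\Big(Y_t-\sum_{i=1}^N\lambda(B^i)S^i_t-\lambda(c)\Big)^2.
\end{aligned}
\end{equation}
Let $\phi$ and $\lambda$ be bounded with bounded Lipschitz derivatives, and let $C_\phi=\sup|\phi|$. Take $\cS=[0,1]^N$ with the maximum norm. Since $0<\sigma'\le1/4$, the network is admissible whenever $C_\phi<4$.
\end{example}

\subsection{Main results}

The objective $L$ associated with a network and with $\mu$ is constructed in \eqref{E:L} below. It agrees with the objective of \cite{LSS} in their setting.

\begin{theorem}\label{T:main}
For any random data sequence in $\cU$ and any shift-invariant $\mu$, the following are equivalent.
\begin{enumerate}
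\item[(a)] The data are almost surely generic.
\item[(b)] Almost surely, for every admissible network and every initialization,
\[
L(\theta_t)\ \text{converges}\qquad\text{and}\qquad\nabla L(\theta_t)\to0 .
\]
\item[(c)] For every admissible network and every deterministic initialization,
\[
\E|\nabla L(\theta_t)|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:rates}
Let $(\alpha_t)$ be nonincreasing. Statements {\rm(a)--(c)} hold
\begin{enumerate}
\item[(i)] for all data in $\cD_{\rm erg}$ if and only if $\sup_tt\alpha_t<\infty$;
\item[(ii)] for all data in $\cD_a$ if and only if $\sum_t\alpha_t^{1+a}<\infty$;
\item[(iii)] for all data in $\cD_{\rm unif}$ if and only if $\alpha_t\log t\to0$.
\end{enumerate}
Part {\rm(iii)} remains true if $\cD_{\rm unif}$ is replaced by the class in Example \ref{Ex:LSSdata}.
\end{theorem}

A nonincreasing square-summable sequence is $O(t^{-1/2})$. By Examples \ref{Ex:LSSdata} and \ref{Ex:Elman}, part (iii) therefore contains \cite[Theorem 6.1]{LSS}. It strengthens that theorem to almost sure convergence, for all $C_\phi<4$ and all nonincreasing rates with $\alpha_t\log t\to0$. Proposition \ref{P:four} shows that $C_\phi=4$ cannot be included.

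\begin{remark}
As in \cite{LSS}, the conclusions concern the gradient with respect to $\theta$, and we do not claim that $\theta_t$ converges. The implication (c)$\Rightarrow$(a) uses an admissible network built for the purpose. Within the family \eqref{E:Elman}, we prove necessity of the three conditions on $\alpha_t$ only for almost sure convergence (Remark \ref{R:Elman}).
\end{remark}

\section{Fixed Point Analysis}\label{S:fixed}

Fix an admissible network and a point $s_*\in\cS$. Given $w\in\cW$ and $u\in\cU^{\mathbb Z}$, run the recursion $S_{j+1}=g(S_j,u_j;w)$ from $S_{-m}=s_*$, and put $\ell_m(w;u)=\ell(S_0,u_0;w)$. This function depends on $u$ only through $u_{-m},\dots,u_0$.

\begin{lemma}\label{L:fixed}
The functions $\ell_m$ converge to a function $\ell_\infty$ which is $C^\infty$ in $w$ and does not depend on $s_*$. For every $n\ge0$, uniformly on $\cW\times\cU^{\mathbb Z}$,
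\[
|\de_w^n\ell_m|\le C_n,\qquad|\de_w^n\ell_m-\de_w^n\ell_\infty|\le C_n(m+1)^n\rho^m .
\]
\end{lemma}

\begin{proof}
Let $D^n_j=\de_w^nS_j$. For $n\ge1$ the chain rule gives
\begin{equation}\label{E:Dn}
D^n_{j+1}=\de_sg(S_j,u_j;w)D^n_j+P_n(S_j,D^1_j,\dots,D^{n-1}_j;u_j,w).
\end{equation}
Here $P_n$ is a polynomial in $D^1_j,\dots,D^{n-1}_j$ whose coefficients are derivatives of $g$. Since $\|\de_sg\|\le\rho$, induction on $n$ shows that solutions with bounded starting values stay bounded.

Consider two such solutions with the same $w$ and $u$. Let $\Delta_n(j)$ be the distance between their $n$-th components after $j$ steps. Convexity of $\cS$ gives $\Delta_0(j)\le C\rho^j$, and \eqref{E:Dn} gives
\[
\Delta_n(j+1)\le\rho\Delta_n(j)+C\sum_{i<n}\Delta_i(j).
\]
By induction on $n$,
\begin{equation}\label{E:forget}
\Delta_n(j)\le C_n(j+1)^n\rho^j .
\end{equation}
Apply this to the last $m$ steps of two runs that start at times $-m$ and $-m'\le-m$, from any two points of $\cS$. It shows that each sequence $(\de_w^n\ell_m)_m$ is uniformly Cauchy, with the stated rate and with a limit independent of $s_*$.
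\end{proof}

We can now define
\begin{equation}\label{E:L}
\cL(w)=\int\ell_\infty(w;u)\,\mu(du),\qquad L(\theta)=\cL(\Phi(\theta)).
\end{equation}
The function $\cL$ is $C^\infty$ on $\cW$, with bounded derivatives of each order. Hence $L$ is bounded, and
\begin{equation}\label{E:grad}
\nabla L(\theta)=\Phi'(\theta)\nabla\cL(\Phi(\theta))
\end{equation}
is bounded and Lipschitz.

In each of our three classes, $\E\xi^h_t\to0$ for all continuous $h$. Lemma \ref{L:fixed} then shows that $L(\theta)$ is the limit of the expected average loss of the network run with fixed $\theta$. This is how $L$ is defined in \cite{LSS}.

\section{Averaging of the Data}\label{S:avg}

This section takes the place of the Poisson equation used in \cite{LSS}. It involves only the data and the learning rates, and its tools are classical. The condition $\alpha_t\log t\to0$ is familiar for bounded martingale noise \cite{Benaim}. The decomposition used for $\cD_a$ is a dyadic form of McLeish's \cite{McLeish}.

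\begin{proposition}\label{P:avg}
Let $(\alpha_t)$ be nonincreasing. In each part of Theorem \ref{T:rates}, the condition on $(\alpha_t)$ implies that all data in the corresponding class are almost surely generic.
\end{proposition}

\begin{proof}
Fix a polynomial $h$, scaled so that $\xi_t=\xi^h_t$ satisfies $|\xi_t|\le1$. Set $\xi_t=0$ for $t<m$.

\emph{The class $\cD_{\rm erg}$.} By Birkhoff's theorem, $\Xi_t=\sum_{s<t}\xi_s=o(t)$ almost surely. Summation by parts gives
\begin{equation}\label{E:Abel}
\sum_{s=t}^{n-1}\alpha_s\xi_s=\alpha_n\Xi_n-\alpha_t\Xi_t+\sum_{s=t}^{n-1}(\alpha_s-\alpha_{s+1})\Xi_{s+1}.
\end{equation}
If $|\Xi_s|\le\eps s$ for all $s\ge t$, the absolute value of the right side is at most
\[
\eps\Big(n\alpha_n+t\alpha_t+\sum_{s=t}^{n-1}(\alpha_s-\alpha_{s+1})(s+1)\Big)=\eps\,(2t\alpha_t+\tau_n-\tau_t).
\]
Since $t\alpha_t$ is bounded, $(\xi_t)$ is negligible.

\emph{Reduction to blocks.} For the other two classes, fix $\delta\in(0,1]$ and choose $t_0>m$ with $\alpha_{t_0}\le\delta$. Let $t_{k+1}$ be the first index with $\tau(t_{k+1})-\tau(t_k)\ge\delta$, and put
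\[
Q_k=\sum_{t_k\le s<t_{k+1}}\alpha_s\xi_s .
\]
Each block $[t_k,t_{k+1})$ has duration in $[\delta,2\delta]$, so $\sum\alpha_s^2\le2\alpha_{t_k}$ on it. An interval of duration at most $1$ consists of at most $1/\delta$ full blocks and two pieces of duration at most $2\delta$. It is therefore enough to show that $Q_k\to0$ almost surely for each $\delta\in\{1,1/2,1/3,\dots\}$.

In both cases we use the following observation. If $D_s$ is $\cF_s$-measurable and $\E[D_s\mid\cF_{s-n}]=0$, then $(D_s)$ is a martingale difference sequence along each residue class modulo $n$.

\emph{The class $\cD_{\rm unif}$.} Given $\eps>0$, choose $n$ with $\gamma^h_\infty(n)\le\eps$, and let $D_s=\xi_s-\E[\xi_s\mid\cF_{s-n}]$. Then $|D_s|\le2$. The Azuma--Hoeffding inequality on each residue class gives, for large $k$,
\[
\PP(|Q_k|>3\eps)\le2n\exp\Big(-\frac{\eps^2}{16n^2\alpha_{t_k}}\Big)\le t_k^{-2}.
\]
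The last step uses $\alpha_t\log t\to0$. The Borel--Cantelli lemma now shows that $Q_k\to0$.

\emph{The class $\cD_a$.} Fix $r>\max(2,2a)$. Burkholder's inequality states that martingale differences satisfy $\|\sum M_s\|_{L^r}\le C_r(\sum\|M_s\|_{L^r}^2)^{1/2}$. Apply it on each residue class, and use the Cauchy--Schwarz inequality over the $n$ classes. For $(D_s)$ as in the observation, this yields
\begin{equation}\label{E:Burk}
\Big\|\sum_{t_k\le s<t_{k+1}}\alpha_sD_s\Big\|_{L^r}\le C(n\alpha_{t_k})^{1/2}\max_s\|D_s\|_{L^r}.
\end{equation}
Let $\bar\alpha_t=\max(\alpha_t,1/t)$, and choose $J$ with $2^J\le1/\bar\alpha_{t_k}<2^{J+1}$. In particular $2^J\le t_k$. For $s$ in the $k$-th block, write
\[
\xi_s=\sum_{j=0}^JD^j_s+\E[\xi_s\mid\cF_{s-2^J}],
\]
where $D^0_s=\xi_s-\E[\xi_s\mid\cF_{s-1}]$ and $D^j_s=\E[\xi_s\mid\cF_{s-2^{j-1}}]-\E[\xi_s\mid\cF_{s-2^j}]$ for $j\ge1$. Because $|\xi_s|\le1$, we have $\|\E[\xi_s\mid\cF_{s-n}]\|_{L^r}\le Cn^{-a/r}$. Using \eqref{E:Burk} with $n=2^j$, we obtain
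\[
\|Q_k\|_{L^r}\le C\bar\alpha_{t_k}^{1/2}\sum_{j=0}^J2^{j(1/2-a/r)}+C2^{-Ja/r}\le C\bar\alpha_{t_k}^{a/r}.
\]
The sequence $\bar\alpha_t$ is nonincreasing, and the block preceding $t_k$ has duration at least $\delta$. Hence
\[
\sum_{k\ge1}\E|Q_k|^r\le C\sum_{k\ge1}\bar\alpha_{t_k}^a\le\frac C\delta\sum_{t\ge t_0}\bar\alpha_t^{1+a}<\infty ,
\]
and $Q_k\to0$ almost surely.
\end{proof}

\begin{remark}
Repeated passes over a fixed finite sequence give periodic data. With $\mu$ the law of a uniform random shift, $\Xi_t$ is bounded. By \eqref{E:Abel}, such data are generic for every nonincreasing schedule.
\end{remark}

\section{A-priori Bounds for the Online Iterates}\label{S:apriori}

Sections \ref{S:apriori} and \ref{S:conv} are deterministic. We fix an admissible network, an initialization and a realization of the data.

The second line of \eqref{E:RTRL} is a contraction with bounded forcing. Thus $\hat S_t$ and $G_t$ are bounded, and
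\begin{equation}\label{E:speed}
|\theta_n-\theta_t|\le C(\tau_n-\tau_t)\qquad(n\ge t).
\end{equation}

\begin{lemma}\label{L:fluct}
If the data are generic, the fluctuation term $G_t-\nabla L(\theta_t)$ is negligible.
\end{lemma}

\begin{proof}
Fix $m$ and let $H_\theta(u)=\Phi'(\theta)\nabla_w\ell_m(\Phi(\theta);u)$. By \eqref{E:speed}, $\theta_s-\theta_t\to0$ uniformly over $t-m\le s\le t$. So $(S_t,\hat S_t)$ differs by $o(1)$ from the result of $m$ steps of the first two lines of \eqref{E:RTRL}, started at $(S_{t-m},\hat S_{t-m})$ with the parameter frozen at $\theta_t$.

Now change the starting point to $(s_*,0)$. The proof of \eqref{E:forget} is unaffected by the bounded factor $\Phi'(\theta_t)$, so the result moves by at most $C(m+1)\rho^m$. For this last run, the third line of \eqref{E:RTRL} returns exactly $H_{\theta_t}(U_{t-m},\dots,U_t)$. Lemma \ref{L:fixed} also gives $|\mu(H_\theta)-\nabla L(\theta)|\le C(m+1)\rho^m$. Therefore
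\begin{equation}\label{E:approx}
\limsup_{t\to\infty}\big|G_t-\nabla L(\theta_t)-\xi_t^{H_{\theta_t}}\big|\le C(m+1)\rho^m,
\end{equation}
with $C$ independent of $m$.

The map $\theta\mapsto H_\theta$ is Lipschitz in the supremum norm. Its range is relatively compact, because $H_\theta$ depends continuously on $(\Phi(\theta),\Phi'(\theta))$ and this pair stays in a compact set. Approximating the range by finite sets, we see that the limit in Definition \ref{D:generic} holds for $(\xi_t^{H_\theta})$ uniformly in $\theta$.

Cut a late interval of duration at most $1$ into at most $1+1/\delta$ pieces of duration at most $2\delta$. On each piece, replace $\theta_s$ by its value at the left endpoint. By \eqref{E:speed}, this changes $\sum\alpha_s\xi_s^{H_{\theta_s}}$ by at most $C\delta$ in total. The sum over each piece then tends to zero. Letting $\delta\to0$ shows that $(\xi_t^{H_{\theta_t}})$ is negligible. Finally, let $m\to\infty$ in \eqref{E:approx}.
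\end{proof}

The next lemma replaces boundedness of the iterates. In a gradient flow, $\theta^i$ cannot cross a zero of $\phi_i'$, since its speed is proportional to $\phi_i'(\theta^i)$. RTRL can cross such a zero, because $\hat S_t$ retains earlier values of $\phi_i'$. We show that it eventually stops doing so, unless the coordinate converges. No assumption on the data is needed.

\begin{lemma}[Confinement]\label{L:confine}
For each $i$, either $\theta^i_t$ converges in $\R$, or it eventually remains in one connected component of $\{x:\phi_i'(x)\ne0\}$.
\end{lemma}

\begin{proof}
Let $a_t=|\phi_i'(\theta^i_t)|$, and let $J_t$ be the norm $\|\cdot\|$ of the $i$-th column of $\hat S_t$. The matrix $\Phi'$ is diagonal and $\phi_i'$ is Lipschitz. So there is $C_0>0$ such that
\begin{align}
J_{t+1}&\le\rho J_t+C_0a_t,\label{E:c1}\\
|\theta^i_{t+1}-\theta^i_t|+|\phi_i'(x)-\phi_i'(\theta^i_t)|&\le C_0\alpha_t(J_t+a_t)\label{E:c2}
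\end{align}
for every $x$ in the closed segment between $\theta^i_t$ and $\theta^i_{t+1}$. Put $\rho_1=(1+\rho)/2$ and $K=C_0/(\rho_1-\rho)$. Choose $t_0$ so that $C_0\alpha_t(K+1)\le1-\rho_1$ for $t\ge t_0$.

Suppose that $J_t<Ka_t$ for some $t\ge t_0$. By \eqref{E:c2}, $|\phi_i'|\ge\rho_1a_t>0$ on the whole segment between $\theta^i_t$ and $\theta^i_{t+1}$. By \eqref{E:c1},
\[
J_{t+1}<(\rho K+C_0)a_t=K\rho_1a_t\le Ka_{t+1}.
\]
The inequality thus persists at all later times, and the second alternative holds.

Otherwise $a_t\le J_t/K$ for all $t\ge t_0$. Then \eqref{E:c1} gives $J_{t+1}\le\rho_1J_t$. Both $J_t$ and $a_t$ decay geometrically, so $\theta^i_t$ converges by \eqref{E:c2}.
\end{proof}

\begin{corollary}\label{C:Sard}
Let $\Lambda$ be the set of numbers $\kappa$ such that $L(\theta_{t_n})\to\kappa$ and $\nabla L(\theta_{t_n})\to0$ along some sequence $t_n\to\infty$. Then $\Lambda$ has Lebesgue measure zero.
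\end{corollary}

\begin{proof}
We associate with each coordinate a set $E_i$ of at most two points. If $\theta^i_t$ converges, let $E_i=\{\lim_tw^i_t\}$. Otherwise let $I_i$ be the component given by Lemma \ref{L:confine}. Then $\phi_i$ is a homeomorphism from $I_i$ onto a bounded open interval, and we let $E_i$ consist of the endpoints of that interval.

Let $\kappa\in\Lambda$. After passing to a subsequence, $w_{t_n}\to w\in\cW$ and $\cL(w)=\kappa$. If $w^i\notin E_i$, then $\theta^i_{t_n}$ converges to a point of $I_i$, at which $\phi_i'\neq0$. By \eqref{E:grad}, $\de_i\cL(w)=0$.

Thus $w$ is a critical point of the restriction of $\cL$ to a slice of $\cW$, obtained by fixing some coordinates at values in the sets $E_i$. There are at most $3^p$ such slices. By Sard's theorem \cite{Sard}, the critical values of a real $C^\infty$ function on an open subset of a Euclidean space form a null set. Hence $\Lambda$ is contained in a finite union of null sets.
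\end{proof}

\section{Convergence as $t\rightarrow\infty$}\label{S:conv}

The following theorem gives (a)$\Rightarrow$(b) in Theorem \ref{T:main}. Since $\nabla L$ is bounded, (b)$\Rightarrow$(c) follows from dominated convergence.

\begin{theorem}\label{T:path}
Along every generic data sequence, for every admissible network and every initialization, $L(\theta_t)$ converges and $\nabla L(\theta_t)\to0$.
\end{theorem}

The proof rests on a descent estimate over short intervals.

\begin{lemma}\label{L:descent}
Let the data be generic, and let $\delta\in(0,1/2]$. Let $t'$ be the first index with $\tau_{t'}-\tau_t\ge\delta$. There is a constant $C_1$, independent of $\delta$, such that for all large $t$
\begin{align}
\max_{t\le n\le t'}|L(\theta_n)-L(\theta_t)|&\le C_1\delta,\label{E:osc}\\
L(\theta_{t'})-L(\theta_t)&\le-\delta|\nabla L(\theta_t)|^2+C_1\delta^2.\label{E:descent}
\end{align}
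\end{lemma}

\begin{proof}
For large $t$ we have $\tau_{t'}-\tau_t\le2\delta$, so \eqref{E:osc} follows from \eqref{E:speed}. Lemma \ref{L:fluct}, the bound \eqref{E:speed} and the Lipschitz continuity of $\nabla L$ give
\[
\theta_{t'}-\theta_t=-(\tau_{t'}-\tau_t)\nabla L(\theta_t)+O(\delta^2)+o(1).
\]
For large $t$ the last term is at most $\delta^2$. A first-order Taylor expansion of $L$ yields \eqref{E:descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:path}]
Suppose that the bounded sequence $L(\theta_t)$ does not converge. By Corollary \ref{C:Sard}, there is $\kappa\notin\Lambda$ strictly between its lower and upper limits. Since $\kappa\notin\Lambda$, we can choose $\eta>0$ such that $\kappa+\eta<\limsup_tL(\theta_t)$ and, for all large $t$,
\[
|L(\theta_t)-\kappa|\le\eta\quad\Longrightarrow\quad|\nabla L(\theta_t)|\ge\eta .
\]
Fix $\delta$ with $C_1\delta\le\min(\eta,\eta^2)$, and take a large $t$ with $L(\theta_t)\le\kappa$. Then $L(\theta_{t'})\le\kappa$. Indeed, this follows from \eqref{E:osc} if $L(\theta_t)\le\kappa-\eta$, and from \eqref{E:descent} otherwise. We iterate the map $t\mapsto t'$ and use \eqref{E:osc} in between. This gives $L(\theta_n)\le\kappa+\eta$ for all $n\ge t$, which is a contradiction.

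Hence $L(\theta_t)$ converges, and the left side of \eqref{E:descent} tends to zero. It follows that $\limsup_t|\nabla L(\theta_t)|^2\le C_1\delta$ for every $\delta\in(0,1/2]$.
\end{proof}

\section{Necessity of the Averaging Condition}\label{S:nec}

We now complete the proof of Theorem \ref{T:main}.

\begin{theorem}\label{T:nec}
Statement {\rm(c)} of Theorem \ref{T:main} implies statement {\rm(a)}.
\end{theorem}

The proof uses a loss with three weights $(r,z,y)$. The weight $r$ is a running average of the data. When $r$ is unusually large, it lifts $z$ out of a valley and into a shallow trap. The weight $y$ acts as a clock and opens the trap at prescribed times. The lifting happens at a random time, but the descent back into the valley happens at an almost deterministic time, where it affects the expected gradient. The clock is supplied by the next lemma, which is proved in Appendix \ref{A:clock}.

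\begin{lemma}\label{L:clock}
Suppose that $\alpha_t\le1/3$ for all $t$, and let $M>0$. There are a $C^\infty$ function $b:\R\to[-1/2,1/2]$ and numbers $\beta_k\in[-1/2,1/2]$, $k\ge1$, with $\beta_k\to0$ and $(-1)^{k+1}\beta_k>0$, for which the following holds. To each sequence $(\omega_k)_{k\ge1}$ in $[0,1)$ correspond a $C^\infty$ function $v:\R\to\R$ and integers
\[
0=t_0^+\le t_1^-\le t_1^+\le t_2^-\le\cdots
\]
with these properties.
\begin{enumerate}
\item The integers $t_k^\pm$ depend only on $\omega_1,\dots,\omega_k$, and $\tau(t_k^+)-\tau(t_k^-)\le8$. For fixed $\omega_1,\dots,\omega_{k-1}$, we have $t_k^-\to\infty$ as $\omega_k\uparrow1$.
\item For any sequence with $|z_t|\le M$, the solution of
\[
y_0=0,\qquad y_{t+1}=y_t+\alpha_t\big(v(y_t)+z_tb'(y_t)\big)
\]
satisfies $|y_t|\le2$. Moreover $b(y_t)=\beta_k$ for $t_{k-1}^+\le t<t_k^-$, and $b(y_t)$ lies between $\beta_k$ and $\beta_{k+1}$ for $t_k^-\le t<t_k^+$.
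\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:nec}]
Multiplying all $\alpha_t$ by a positive constant has the same effect on \eqref{E:RTRL} as multiplying $\ell$ by that constant. It changes neither (a) nor (c), so we may assume $\alpha_t\le1/3$. Fix $m\ge1$ and a polynomial $h$ with $|h-\mu(h)|\le1$ on $\cU^{m+1}$. It suffices to prove that $(\xi^h_t)$ is almost surely negligible.

The hidden state will be a delay line. Let $\cS=\cU^m$ and $g(s,u)=(u,s_1,\dots,s_{m-1})$. This map contracts the norm $\max_j2^{-j}|s_j|$ by the factor $1/2$. Put
\[
\xi(s,u)=h(s_m,\dots,s_1,u)-\mu(h),\qquad\xi_t=\xi(S_t,U_t),
\]
so that $\xi_t=\xi^h_t$ for $t\ge m$. We always start from $(\theta_0,S_0,\hat S_0)=0$. Since $g$ does not depend on the weights, $\hat S_t=0$ for all $t$.

\medskip\noindent\emph{Step 1: the running average.} Take one weight $r$, a smooth compactly supported weight map equal to the identity on $[-2,2]$, and the loss $\frac12(r-\xi)^2$. RTRL then computes
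\[
R_0=0,\qquad R_{t+1}=R_t+\alpha_t(\xi_t-R_t).
\]
Here $|R_t|\le1$, and the gradient of the objective at time $t$ is $R_t$. By (c), $\E|R_t|\to0$. We also have $|R_n-R_t|\le2|\tau_n-\tau_t|$, so the maximum of $|R_n|$ over an interval of bounded duration is controlled by boundedly many of its values. Consequently, for all $T,\delta>0$,
\begin{equation}\label{E:quiet}
\lim_{t\to\infty}\PP\Big(\max_{n\ge t:\ \tau_n-\tau_t\le T}|R_n|>\delta\Big)=0 .
\end{equation}
The identity
\begin{equation}\label{E:ident}
\sum_{s=t}^{n-1}\alpha_s\xi_s=R_n-R_t+\sum_{s=t}^{n-1}\alpha_sR_s
\end{equation}
shows that $(\xi_t)$ is negligible whenever $R_t\to0$; compare \cite{WCK}. So it remains to prove that $R_t\to0$ almost surely.

Suppose that this is false. After replacing $h$ by $-h$ if necessary, there are $\delta\in(0,1/5)$ and $q>0$ such that
\begin{equation}\label{E:io}
\PP(R_t>5\delta\ \text{infinitely often})>2q .
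\end{equation}
We construct a network that violates (c).

\medskip\noindent\emph{Step 2: the network.} Let
\[
f(z)=\frac{z^2(z+1)}{1+z^2},\qquad K=2+\frac6\delta,\qquad M=K+1 .
\]
The function $f$ vanishes at $-1$ and $0$, is positive on $(-1,0)$, and is strictly increasing on $[0,\infty)$. It satisfies $|f'|\le3$, $f(-2)=-4/5$, $f\le1$ on $(-\infty,1]$, and $f(z)\ge z$ for $z\ge1$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2\delta]$ and equal to $1$ on $[3\delta,\infty)$. Choose $\eps>0$ with $\eps KM\sup|\chi'|\le\delta$. Take $b$ and $v$ from Lemma \ref{L:clock}, with $(\omega_k)$ to be chosen in Step 3. Let $F'=f$ and $V'=v$, and define
\[
\ell(s,u;r,z,y)=\tfrac12\big(r-\xi(s,u)\big)^2+\eps\big[F(z)-zb(y)-Kz\chi(r)-V(y)\big].
\]
We use the weight map of Step 1 for $r$. For $z$ and $y$ we use a smooth compactly supported map equal to $x\mapsto x/\sqrt\eps$ on $|x|\le M\sqrt\eps$. This network is admissible. As long as the weights stay in the linear ranges of these maps, RTRL reads
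\begin{equation}\label{E:three}
\begin{aligned}
r_{t+1}&=r_t+\alpha_t\big(\xi_t-r_t+\eps Kz_t\chi'(r_t)\big),\\
z_{t+1}&=z_t+\alpha_t\big(-f(z_t)+b(y_t)+K\chi(r_t)\big),\\
y_{t+1}&=y_t+\alpha_t\big(v(y_t)+z_tb'(y_t)\big).
\end{aligned}
\end{equation}

Consider the solution of \eqref{E:three} started at zero. The map $z\mapsto z-\alpha_tf(z)$ is nondecreasing, and $f(-2)\le b+K\chi\le f(M)$. Hence $z_t\in[-2,M]$ for all $t$. Lemma \ref{L:clock} then gives $|y_t|\le2$. The choice of $\eps$ gives, by induction,
\begin{equation}\label{E:rR}
|r_t-R_t|\le\delta .
\end{equation}
So the weights never leave the linear ranges, and \eqref{E:three} describes RTRL at all times. In addition,
\begin{equation}\label{E:partial}
\frac{\de L}{\de\theta^2}(\theta_t)=\sqrt\eps\,\big(f(z_t)-b(y_t)-K\chi(r_t)\big).
\end{equation}

\medskip\noindent\emph{Step 3: setting the clock.} Let $k$ be odd, so that $\beta_k>0>\beta_{k+1}$. Consider the two differential equations
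\[
\text{(hold)}\quad\dot Z=-f(Z)+\beta_k,\qquad\qquad\text{(release)}\quad\dot Z=-f(Z)+\beta_{k+1}.
\]
On $[0,\infty)$, all solutions of (hold) converge to the positive root $z^*_k$ of $f=\beta_k$. Let $Z_k$ solve (release) with $Z_k(0)=z_k^*$. It is decreasing, and it reaches $-1/2$ at a finite time $d_k$.

Choose $T_k>0$ with the following property. If we start at $0$ or at $M$, follow (hold) for a time at least $T_k$, and then switch to (release), the solution stays within $1/(2k)$ of $Z_k$ for the first $d_k+8$ units of time after the switch. Neither $d_k$, nor $T_k$, nor the process $(R_t)$ depends on $(\omega_j)$.

We choose $\omega_k$ and $\omega_{k+1}$ by induction over odd $k$. At stage $k$ the index $t^+_{k-1}$ is already fixed. By \eqref{E:io}, there is a deterministic $N_k$ such that the event
\[
\mathcal A_k=\{R_t>5\delta\ \text{for some }t\in[t^+_{k-1},N_k]\}
\]
has probability at least $2q$. Define
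\[
s_k=\min\{t:\tau_t\ge\tau(t_k^-)-T_k\},\qquad n_k=\min\{t:\tau_t\ge\tau(t_k^+)+d_k\}.
\]
For $t\ge s_k$, let $z^-_t$ and $z^+_t$ be two deterministic Euler schemes with steps $\alpha_t$. The scheme $z^-$ starts at $0$ and switches from (hold) to (release) at time $t_k^-$. The scheme $z^+$ starts at $M$ and switches at time $t_k^+$.

As $\omega_k\uparrow1$, we have $s_k\to\infty$, while the duration of $[s_k,n_k)$ stays below $T_k+d_k+9$. The steps on this interval therefore tend to zero uniformly. We use \eqref{E:quiet} and the convergence of Euler's method on bounded time intervals to fix $\omega_k<1$ so that
\begin{gather}
\tau(s_k)\ge\tau(N_k)+1,\label{E:s1}\\
\PP(\mathcal B_k)\ge1-q,\quad\text{where }\mathcal B_k=\{R_t\le\delta\text{ for all }t\in[s_k,n_k]\},\label{E:s2}\\
z^-_{n_k}\ge Z_k(d_k+8)-\frac1k,\qquad z^+_{n_k}\le-\frac12+\frac1k .\label{E:s3}
\end{gather}
We then fix $\omega_{k+1}<1$ so that $t^-_{k+1}>n_k$. This completes the definition of the network. The times $n_k$ are deterministic and tend to infinity.

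\medskip\noindent\emph{Step 4: the gradient at time $n_k$.} We work on $\mathcal A_k\cap\mathcal B_k$, which has probability at least $q$ by \eqref{E:s2}. Take $t\in[t^+_{k-1},N_k]$ with $R_t>5\delta$, and let $n$ be the first index with $\tau_n-\tau_t>\delta/2$. By \eqref{E:s1}, $n\le s_k$. For $t\le s<n$ we have $R_s>4\delta$, and so $\chi(r_s)=1$ by \eqref{E:rR}. If $z_s<0$ for all these $s$, then
\[
z_n\ge-2+(K-2)\delta/2=1 .
\]
In either case $z_s\ge0$ for some $s\in[t,n]$.

As long as $b(y_s)=\beta_k>0$, the second recursion in \eqref{E:three} preserves $[0,\infty)$. Hence $z_{s_k}\in[0,M]$. On $[s_k,n_k]$ we have $\chi(r_s)=0$, by \eqref{E:rR} and the definition of $\mathcal B_k$. Lemma \ref{L:clock} and the monotonicity of $z\mapsto z-\alpha_sf(z)$ now give
\[
z^-_{n_k}\le z_{n_k}\le z^+_{n_k}.
\]
As $k\to\infty$, $Z_k(d_k+8)$ converges to the value at time $8$ of the solution of $\dot Z=-f(Z)$ started at $-1/2$. This value exceeds the equilibrium $-1$. By \eqref{E:s3}, for all large odd $k$ the point $z_{n_k}$ lies in a fixed compact subset of $(-1,0)$. Let $f_0>0$ be the minimum of $f$ on that set. Since $b(y_{n_k})=\beta_{k+1}<0$ and $\chi(r_{n_k})=0$, formula \eqref{E:partial} yields
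\[
\E|\nabla L(\theta_{n_k})|\ge q\sqrt\eps\,f_0
\]
for all large odd $k$. This contradicts (c).
\end{proof}

\section{Examples}\label{S:ex}

\subsection{Sharpness of the learning rate conditions}

The next proposition, together with Proposition \ref{P:avg} and Theorem \ref{T:main}, proves Theorem \ref{T:rates}. Its examples rely on long runs. This is the classical obstruction to convergence of moving averages; see \cite{ER} for independent variables and \cite{BJR} for ergodic systems.

\begin{proposition}\label{P:sharp}
Let $(\alpha_t)$ be nonincreasing. If it violates one of the conditions in Theorem \ref{T:rates}, then the corresponding class contains data that are almost surely not generic. In case {\rm(iii)} these data can be taken from Example \ref{Ex:LSSdata}.
\end{proposition}

\begin{proof}
We take $X_t=0$ and a stationary sequence $Y_t\in\{0,1\}$ with $\E Y_t\le1/2$. Suppose that there are arbitrarily late runs of ones whose durations are bounded below. Then $Y_t-\E Y_t$ is not negligible. We arrange for this to happen almost surely.

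\emph{Case (iii).} Let the $Y_t$ be independent fair coins. These data are of the form in Example \ref{Ex:LSSdata}. There are $\kappa>0$ and $t_j\ge2^j$ with $\alpha_{t_j}\ge\kappa/\log t_j$. Divide $[t_j/2,t_j]$ into blocks of length $\lceil\frac12\log_2t_j\rceil$, each of which has duration at least $\kappa/2$. For large $j$, the probability that no block consists entirely of ones is at most $\exp(-\sqrt{t_j}/(C\log t_j))$. This is summable, so the Borel--Cantelli lemma applies.

\emph{A construction for cases (i) and (ii).} Let $I_j=\{t:2^{-j-1}<\alpha_t\le2^{-j}\}$ for $j\ge0$. These are finite intervals which cover all large $t$. Suppose that we have numbers $p_j\ge0$ with
\begin{equation}\label{E:pj}
\sum_j2^jp_j\le\frac12,\qquad\sum_j|I_j|\,p_j=\infty .
\end{equation}
Let $(D_s)_{s\in\mathbb Z}$ be i.i.d., with $D_s=2^j$ with probability $p_j$ and $D_s=0$ otherwise. Put $Y_t=1$ if $s\le t<s+D_s$ for some $s$, and $Y_t=0$ otherwise. The sequence $(Y_t)$ is stationary and ergodic, being a factor of an i.i.d.\ sequence. Also $\E Y_t\le\E D_0\le1/2$.

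Consider the events $\{D_s=2^j\}$ for the pairs $(s,j)$ with $[s,s+2^j)\subset I_j$. They are independent, and their probabilities sum to at least $\sum_j(|I_j|-2^j)p_j=\infty$. So infinitely many of them occur almost surely. Each produces a run of ones of duration at least $1/2$.

\emph{Case (i).} If $|I_j|=O(2^j)$, then every $t\in I_j$ is $O(2^j)$, and $t\alpha_t$ is bounded. Since $t\alpha_t$ is unbounded, there are $j_1<j_2<\cdots$ with $|I_{j_k}|\ge2^{k+j_k}$. Then \eqref{E:pj} holds with $p_{j_k}=2^{-k-1-j_k}$ and all other $p_j$ equal to zero.

\emph{Case (ii).} Since $\sum_t\alpha_t^{1+a}=\infty$, condition \eqref{E:pj} holds with $p_j=\kappa2^{-j(1+a)}$ for small $\kappa>0$. For $n>m$, replace $D_s$ by $0$ for all $s\le t-n$. This changes $(Y_{t-m},\dots,Y_t)$ with probability at most
\[
\sum_{i\ge n-m}\PP(D_0>i)=O(n^{-a}).
\]
The modified vector is independent of $\cF_{t-n}$. Hence $\gamma^h_1(n)=O(n^{-a})$ for every polynomial $h$, and the data belong to $\cD_a$.
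\end{proof}

\begin{remark}\label{R:Elman}
On these data, almost sure convergence already fails within the family \eqref{E:Elman}. Let $\lambda$ be smooth and compactly supported, with $\lambda(c)=\kappa c$ for $0\le\kappa c\le1$, where $\kappa>0$ and $\kappa^2\alpha_0\le1$. Start with $c_0=0$ and with all $B^i_0$ outside the support of $\lambda$. Then only $c$ moves, and
\[
\lambda(c_{t+1})=\lambda(c_t)+\kappa^2\alpha_t\big(Y_t-\lambda(c_t)\big),\qquad\de_cL(\theta_t)=\kappa\big(\lambda(c_t)-\E Y_0\big).
\]
As in \eqref{E:ident}, if $\de_cL(\theta_t)$ tended to zero, then $Y_t-\E Y_0$ would be negligible.
\end{remark}

\subsection{Sharpness of the weight bound}

\begin{proposition}\label{P:four}
There are a network \eqref{E:Elman} with $C_\phi=4$, constant data, an initialization and learning rates $\alpha_t=\kappa/(t+1)$ with the following property. For some $\eta>0$ and every $t$, either $L$ is not differentiable at $\theta_t$ or $|\nabla L(\theta_t)|\ge\eta$. Here $L$ is the long-run average loss at fixed parameters.
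\end{proposition}

\begin{proof}
Take $N=d=1$, $\phi=4\sin$, $\lambda\equiv1$, $X_t=1$ and $Y_t=3/2$. Start from $A_0=-\pi/6$, $W_0=\pi/2$, $S_0=0$ and $\hat S_0=0$. Since $\phi'(W_0)=0$ and $\lambda'=0$, only $A$ moves. Put $x_t=2S_t-1$ and $b_t=2\sin A_t+1$, and let $J_t$ be the forward derivative with respect to $A$. Then
\[
x_{t+1}=\tanh(b_t+x_t),\qquad J_{t+1}=(1-x_{t+1}^2)(\cos A_t+J_t),\qquad A_{t+1}=A_t-\tfrac12\alpha_tx_tJ_t .
\]
As long as $A$ remains in $(-\pi/2,0)$, we have $0\le J_t\le t$. Hence $|A_{t+1}-A_t|\le\kappa/2$, $|b_{t+1}-b_t|\le\kappa$ and $x_t(b_{t+1}-b_t)\le0$.

The increasing map $x\mapsto\tanh(x+1/4)$ has a unique fixed point, which is positive. So its iterates started at $-1$ are positive from some step $n_0$ on. By comparison, once $b_t\ge1/4$ has held for $n_0$ consecutive steps, $x_t$ is positive, and $b_t$ cannot increase until it has dropped below $1/4$. The symmetric statement holds for $b_t\le-1/4$. Choose $\kappa$ with $(n_0+1)\kappa\le1/4$. Since $b_0=0$, induction shows that $|b_t|\le1/2$ and $A_t\in(-\pi/2,0)$ for all $t$. In particular $\cos A_t\ge1/2$.

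Now fix $A$, with $W=\pi/2$ and $b=2\sin A+1$. The state converges to the unique solution $x$ of $b=\operatorname{artanh}x-x$, and $L=x^2/8$. Near $b=0$ the loss is asymptotic to $|3b|^{2/3}/8$, so it is not differentiable at $b=0$. For $b\ne0$,
\[
|\de_AL|=|\cos A|\,\frac{1-x^2}{2|x|}.
\]
When $|b|\le1/2$, the number $|x|$ is bounded away from $1$. So this expression is bounded below along the trajectory.
\end{proof}

\appendix
\section{Construction of the Clock}\label{A:clock}

\begin{proof}[Proof of Lemma \ref{L:clock}]
\emph{The function $v$.} Let $\psi:\R\to[0,1]$ be smooth and supported in $[4/3,5/3]$, with $\psi(3/2)=1$. For $(\omega_k)$ in $[0,1]$, set $v=0$ on $[1,\infty)$ and
\[
v(y)=\kappa\,e^{-1/(1-y)}\Big(1-\sum_{k\ge1}\omega_k\,\psi\big(2^k(1-y)\big)\Big)\qquad(y<1).
\]
The terms of the sum have disjoint supports, and each derivative of the sum grows at most like a power of $1/(1-y)$. Thus $v$ is $C^\infty$. We can fix $\kappa>0$ so that $|v'|,|v''|\le1/20$ for all choices of $(\omega_k)$. In particular $0\le v(y)\le(1-y)/20$ for $y\le1$.

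Let $a_k=1-2^{-k}$ and $\nu_k=v(a_k)=\kappa e^{-2^k}$, so that $\nu_k\le2^{-k}/20$. The intervals $[a_k-3\nu_k,a_k+3\nu_k]$ are disjoint. The $k$-th of them lies between the supports of the $k$-th and $(k+1)$-th terms of the sum, and on it
\begin{equation}\label{E:vk}
0.85\,\nu_k\le v\le1.15\,\nu_k .
\end{equation}

\emph{The function $b$.} Let $\beta_k=(-1)^{k+1}\kappa'\nu_k^{k+2}$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and equal to $1$ on $[1,\infty)$. Put
\[
b(y)=\beta_1+\sum_{k\ge1}(\beta_{k+1}-\beta_k)\,\zeta\Big(\frac{y-a_k}{\nu_k}\Big).
\]
This function passes monotonically from $\beta_k$ to $\beta_{k+1}$ on $[a_k-\nu_k,a_k+\nu_k]$. It is constant between these intervals and vanishes on $[1,\infty)$. On the $k$-th interval, $|b^{(n)}|\le C_n\kappa'\nu_k^{k+2-n}$. All derivatives therefore tend to zero at $y=1$, and $b$ is $C^\infty$. By \eqref{E:vk} we can fix $\kappa'>0$, independently of $(\omega_k)$, so that
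\begin{equation}\label{E:bprime}
|b|\le1/2,\qquad M|b'|\le v^2/20 .
\end{equation}

\emph{The times $t_k^\pm$.} Let $\bar y_0=0$ and $\bar y_{t+1}=\bar y_t+\alpha_t\bar v_t$, where $\bar v_t=v(\bar y_t)$. If all $\omega_k<1$, then $v>0$ on $(-\infty,1)$, and $\bar y_t$ increases to $1$. Define
\[
t_k^\pm=\min\{t:\bar y_t\ge a_k\pm3\nu_k\}.
\]
These indices depend only on the values of $v$ to the left of $a_k+3\nu_k$, hence only on $\omega_1,\dots,\omega_k$. By \eqref{E:vk},
\[
0.85\,\nu_k\big(\tau(t_k^+)-\tau(t_k^-)\big)\le6\nu_k+1.15\,\nu_k/3,
\]
so $\tau(t_k^+)-\tau(t_k^-)\le8$.

If $\omega_k=1$, then $v$ vanishes at $a_k-2^{-k-1}<a_k-3\nu_k$. The sequence $\bar y_t$ never passes this point, because $y\mapsto y+\alpha_tv(y)$ is increasing. For each fixed $t$, $\bar y_t$ is continuous in $\omega_k$. Hence $t_k^-\to\infty$ as $\omega_k\uparrow1$, and property 1 is proved.

\emph{Comparison of $y_t$ with $\bar y_t$.} Let $e_t=y_t-\bar y_t$. We claim that
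\begin{equation}\label{E:clock}
|e_t|\le\bar y_t\bar v_t\le\bar v_t .
\end{equation}
This holds at $t=0$. Assume it at time $t$, and let $\gamma=1+\alpha_tv'(\bar y_t)>0$. Then $v(y_t)\le1.05\,\bar v_t$. Taylor's formula and \eqref{E:bprime} give
\[
|e_{t+1}|\le\gamma|e_t|+\frac{\alpha_te_t^2}{40}+\frac{\alpha_tv(y_t)^2}{20}\le\gamma\,\bar y_t\bar v_t+\frac{\alpha_t\bar v_t^2}{10}.
\]
On the other hand, $\bar v_{t+1}\ge\gamma\bar v_t-\alpha_t\bar v_t^2/40$ and $\bar v_{t+1}\ge\bar v_t/2$. Therefore
\[
\bar y_{t+1}\bar v_{t+1}=\bar y_t\bar v_{t+1}+\alpha_t\bar v_t\bar v_{t+1}\ge\gamma\,\bar y_t\bar v_t+\Big(\frac12-\frac1{40}\Big)\alpha_t\bar v_t^2\ge|e_{t+1}| .
\]
This proves \eqref{E:clock}, which implies $|y_t|\le2$.

Finally, the maps $y\mapsto y\pm v(y)$ are increasing. By \eqref{E:vk} and \eqref{E:clock}, we have $y_t<a_k-\nu_k$ for $t<t_k^-$, and $y_t>a_k+\nu_k$ for $t\ge t_k^+$. Property 2 follows from the description of $b$.
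\end{proof}

\begin{thebibliography}{99}

\bibitem{WZ}
Williams RJ, Zipser D.
A learning algorithm for continually running fully recurrent neural networks.
Neural Computation. 1989;1(2):270--80.

\bibitem{LSS}
Lam SCH, Sirignano J, Spiliopoulos K.
Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks.
arXiv:2501.08040. 2025.

\bibitem{KHW}
Kuan CM, Hornik K, White H.
A convergence result for learning in recurrent neural networks.
Neural Computation. 1994;6(3):420--40.

\bibitem{MO}
Mass\'e PY, Ollivier Y.
Convergence of online adaptive and recurrent optimization algorithms.
arXiv:2005.05645. 2020.

\bibitem{ALM}
An J, Liao X, Ma Z.
Last-iterate convergence of non-convex online SGD with dependent data.
arXiv:2612.23764. 2026.

\bibitem{KC}
Kushner HJ, Clark DS.
Stochastic Approximation Methods for Constrained and Unconstrained Systems.
Springer; 1978.

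\bibitem{Benaim}
Bena\"im M.
Dynamics of stochastic approximation algorithms.
In: S\'eminaire de Probabilit\'es XXXIII. Lecture Notes in Mathematics 1709. Springer; 1999. p. 1--68.

\bibitem{TD}
Tadi\'c VB, Doucet A.
Asymptotic bias of stochastic gradient search.
arXiv:1709.00291. 2017.

\bibitem{WCK}
Wang IJ, Chong EKP, Kulkarni SR.
Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms.
Advances in Applied Probability. 1996;28(3):784--801.

\bibitem{McLeish}
McLeish DL.
A maximal inequality and dependent strong laws.
Annals of Probability. 1975;3(5):829--39.

\bibitem{Sard}
Sard A.
The measure of the critical values of differentiable maps.
Bulletin of the American Mathematical Society. 1942;48:883--90.

\bibitem{ER}
Erd\H{o}s P, R\'enyi A.
On a new law of large numbers.
Journal d'Analyse Math\'ematique. 1970;23:103--11.

\bibitem{BJR}
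Bellow A, Jones R, Rosenblatt J.
Convergence for moving averages.
Ergodic Theory and Dynamical Systems. 1990;10(1):43--62.

\end{thebibliography}
\end{document}
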